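# Minimax Optimality of Variable Splitting with a Fixed Penalty, with Application to Radial Parallel MR Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) reconstructions are often computed by splitting the image into two copies, coupling them by a quadratic penalty, and alternating between denoising and least squares. A finite penalty is usually treated as an approximation error. We show that it can be the statistically optimal choice. The setting is real two-dimensional images and Gaussian noise of small level $\sigma$, with a number of measurements polynomial in $1/\sigma$. Suppose that the forward operator smooths by $\beta>0$ derivatives, as in radial multicoil MR imaging. With an intensity constraint and parameters that do not depend on the image, $O(\log(1/\sigma))$ exact iterations attain the minimax mean squared error over bounded images of bounded variation, up to a constant factor. For the unconstrained problem, in a Huber loss and under one further condition on the operator, we determine the best worst-case error for every larger penalty, up to logarithms. It grows as a power of the penalty and then levels off at the error of the unsplit model. The underlying estimate holds for every forward operator. It also gives optimality up to a logarithm for randomly undersampled, attenuated Fourier data with a fully sampled center.

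**Key words.** image reconstruction, variable splitting, total variation, minimax estimation, parallel imaging

**AMS subject classifications.** 65J22, 62G05, 68U10, 90C25

## 1. Introduction.

This paper concerns the accuracy of the images that variable splitting produces. The motivating application is parallel magnetic resonance (MR) imaging. There, each of several coils records noisy Fourier coefficients of the image multiplied by the sensitivity of that coil. We write the data as

$$f=A\bar u+\sigma\xi. \tag{1}$$

The ground truth $\bar u$ is a real function on $\Omega=(0,1)^2$, the map $A:L^2(\Omega)\to\mathbb R^m$ is bounded and linear, and $\xi$ is a standard Gaussian vector. A complex measurement counts as two real ones. The usual TV reconstruction solves

$$\min_u\ \mathrm{TV}(u)+\lambda\|Au-f\|^2. \tag{2}$$

Chen, Hager, Huang, Phan, Ye, and Yin [6] replace (2) by

$$\min_{u,v}\ \mathrm{TV}(v)+\lambda\|Au-f\|^2+\alpha\|v-u\|^2 \tag{3}$$

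and apply alternating minimization (AM). We regard (2) as the case $\alpha=\infty$. The theory in [6] recovers (2) as $\alpha\to\infty$, and it gives a linear rate when the data term is strongly convex. In their experiments, however, a fixed and moderate $\alpha$ was enough, and larger values did not necessarily improve the image. They point out that $\bar u$ does not minimize (2), so approaching a minimizer can mean moving away from the ground truth.

Which penalty, then, gives the most accurate image, and how does that image compare with the best that can be obtained from the data? We assume throughout that $\sigma$ is small and that $m\le\sigma^{-b}$ for a fixed $b\ge1$. Put

$$L=\log(1/\sigma),\qquad s=\sigma\sqrt L .$$

We prove three results.

1. *An estimate for every operator* (Theorem 4.2). If $\alpha\ge1$ and $\sigma^2\lambda\alpha L^3$ is small, the solution of (3) satisfies an error bound in a weighted data norm and in TV. The constants involve neither the norm nor the conditioning of $A$.

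2. *Optimality of a fixed penalty* (Theorems 4.3 and 4.4). Let $A$ smooth by $\beta>0$ derivatives in the sense of section 3.2, and put $\delta=s^{1/(1+\beta)}$. Run AM with $\alpha=1/\delta$, a suitable $\lambda$, and the constraint $0\le v\le1$. After $O(L)$ iterations its mean squared error is $O(M\delta)$ for all images with values in $[0,1]$ and total variation at most $M$, where $M\ge1$. For $M\le\delta^{-1/2}$, no estimator does better than this by more than a constant factor. The parameters do not depend on $M$.

3. *The cost of a larger penalty* (Theorems 5.3 and 5.4). Assume also the mapping condition (12), and measure the error of the unconstrained problem (3) in a Huber loss. For every $\alpha\in[1/\delta,\infty]$, the worst-case error for $M=1$ with the best $\lambda$ is, up to powers of $L$,

$$R(\alpha)=\min\big\{(s^2\alpha)^{1/(1+2\beta)},\ s^{\theta}\big\},\qquad \theta=\frac{2+4\beta}{4\beta^2+7\beta+2}<\frac1{1+\beta}. \tag{4}$$

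The lower bound in the third result holds for one fixed image, even if $\lambda$ is chosen with knowledge of that image and of the noise. Since $R(1/\delta)=\delta$, the split problem is more accurate, by a power of $\sigma$, than the problem it was designed to approximate.

For example, consider radial parallel MR imaging with $n$ spokes, smooth coils without a common zero, and fixed noise per sample. Apart from logarithms, the error is $n^{-1/3}$ at $\alpha=n^{1/3}$. It is $(\alpha/n)^{1/2}$ from there to $\alpha=n^{5/13}$, and $n^{-4/13}$ beyond.

Section 2 reviews earlier work. Section 3 states the algorithm and the assumptions. Section 4 analyzes a fixed penalty, and section 5 treats larger penalties. Section 6 applies the results to radial and to randomly undersampled acquisitions.

**Notation.** $\|\cdot\|$ is the norm of $L^2(\Omega)$ or the Euclidean norm, and $A^*$ is the adjoint of $A$. $\|u\|_{H^t}$ is the $H^t(\mathbb R^2)$ norm of the extension of $u$ by zero. TV is the isotropic total variation in the open square, and $BV$ is the space on which it is finite. We use the coarea formula and the inequality $\|u-\int u\|\le C\,\mathrm{TV}(u)$; see [2]. We set

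$$\mathcal U_M=\{u:\ 0\le u\le1,\ \mathrm{TV}(u)\le M\}.$$

The positive constants $c$ and $C$, those implied by $\lesssim$ and $\asymp$, and the required smallness of $\sigma$ depend only on $b$ and, where it appears, $\beta$. *With high probability* means with probability at least $1-\sigma^2$. Each proof intersects a bounded number of events that fail with probability $O(\sigma^3L)$.

## 2. Related work.

The model (3) was used for deblurring by Huang, Ng, and Wen [13] and for parallel imaging in [6]. These papers analyze convergence to a minimizer, rather than the distance to $\bar u$.

For denoising on a grid, TV regularization is minimax up to logarithms [14, 22]. For ill-posed problems in white noise, upper bounds for (2) appear in [4, 16]. The published optimality results known to us use other estimators. Donoho [12] introduced thresholding in a wavelet–vaguelette decomposition. Neelamani, Choi, and Baraniuk [19] follow one regularized inversion by one wavelet denoising step, which resembles a single iteration of AM.

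The closest optimality theorem is due to del Álamo and Munk [11]. They minimize TV under a family of vaguelette constraints, in any dimension and for $L^q$ losses. In our setting their $L^2$ bound, when squared, is $\sigma^{1/(1+\beta)}L^2$, and they prove that the power of $\sigma$ is optimal. Our bound is $\sigma^{1/(1+\beta)}L^{1/(2+2\beta)}$. It is attained by an existing algorithm, with a bound on the number of iterations, and it requires no decomposition of $A$.

Two ideas from sparse regression are closely related. The first is the lava estimator of Chernozhukov, Hansen, and Liao [7], which is the $\ell^1$ analogue of (3). They eliminate the quadratic variable and obtain a lasso with transformed data; see also [5]. We use the same elimination. Their purpose is to model a dense component of the signal, whereas here the extra variable helps when no such component is present. The second is due to Pathak and Ma [20]. They construct diagonal designs on which the lasso is polynomially suboptimal for every tuning, while thresholded least squares is optimal. The same conflict between strong and weak directions underlies section 5.

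Linear convergence up to statistical precision under a restricted convexity condition was developed in [1]. The use of wavelet coefficient decay and restricted isometries for TV recovery comes from [15, 18]. To our knowledge, neither the optimality of (3) for finite $\alpha$ nor the dependence (4) on $\alpha$ has been established before.

## 3. Algorithm and assumptions.

### 3.1. The splitting $v=u$.

Let $\mathcal C$ be either $BV$ or $\{v\in BV:0\le v\le1\}$. We call these the *unconstrained* and *constrained* cases, and we minimize (3) over $u\in L^2(\Omega)$ and $v\in\mathcal C$. Minimizers exist by the direct method. A *solution* is the $v$-component of any minimizer.

---

**Algorithm 1.** AM [6]. Given $v^0\in\mathcal C$, compute for $k=0,1,\dots$

$$u^{k}=\arg\min_{u}\ \lambda\|Au-f\|^2+\alpha\|v^k-u\|^2, \tag{5}$$

$$v^{k+1}=\arg\min_{v\in\mathcal C}\ \mathrm{TV}(v)+\alpha\|v-u^k\|^2. \tag{6}$$

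---

Every solution is a fixed point of this iteration. Define

$$\mu=\frac\alpha\lambda,\quad W=(AA^*+\mu I)^{-1},\quad B=A^*WA,\quad \zeta=\sigma A^*W\xi,\quad Q(h)=\langle Bh,h\rangle. \tag{7}$$

Then $0\le B\le I$, and the normal equation for (5) gives

$$u^k=v^k-B(v^k-\bar u)+\zeta. \tag{8}$$

We also use

$$q(h)=\min_{e\in L^2}\ \|A(h-e)\|^2+\mu\|e\|^2. \tag{9}$$

For finite $\alpha$ we have $q=\mu Q$. For $\alpha=\infty$ we take $\mu=\infty$ and $e=0$, so that $q(h)=\|Ah\|^2$.

A scalar heuristic, not used in the proofs, explains the role of $\alpha$. In a direction with singular value $a$, the noise has size $\sigma/a$, while (3) acts like a threshold of size $1/\alpha+1/(\lambda a^2)$. If $\alpha=\infty$, a threshold that exceeds the noise for large $a$ is far too large for small $a$. If $\alpha$ is finite, the threshold is at least $2/(a\sqrt{\lambda\alpha})$, with equality at $a=\sqrt\mu$. It can then exceed the noise in all directions and still match it at the finest recoverable scale.

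### 3.2. Operators of order $\beta$.

We say that $A$ has *order* $\beta>0$ if, for all $u\in L^2(\Omega)$,

$$\|Au\|\le b\|u\|_{H^{-\beta}}, \tag{10}$$

$$\|u\|_{H^{-\beta}}\le b\,(\|Au\|+\sigma\|u\|). \tag{11}$$

The operator may depend on $\sigma$, and the last term allows it to have finite rank. Theorem 5.4 also assumes that, for all $u,w\in L^2(\Omega)$,

$$|\langle Au,Aw\rangle|\le b\,\|u\|_{H^{1-\beta}}\|w\|_{H^{-1-\beta}}. \tag{12}$$

For the analysis, fix the orthonormal tensor-product wavelet basis $(\psi_\nu)$ of [9] on $\Omega$, with regularity greater than $\beta+2$. Write $u_\nu=\langle u,\psi_\nu\rangle$. There are $3\cdot4^j$ wavelets at each level $|\nu|=j\ge j_0$, and we assign level $j_0-1$ to the scaling functions. The functions of level $j$ have supports of diameter $O(2^{-j})$ with bounded overlap. They satisfy $\|\psi_\nu\|_{L^\infty}\lesssim2^j$ and $\mathrm{TV}(\psi_\nu)\lesssim1$.

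Let $P_j$ be the orthogonal projection onto the span $V_j$ of the levels below $j$. This space has dimension $4^j$ and contains the constants. We use the following standard estimates [8, Chap. 3], for $0\le t\le\beta+1$ and $j\ge j_0$:

$$\|u\|_{H^{-t}}^2\asymp\sum_\nu4^{-t|\nu|}u_\nu^2,\qquad \sum_{|\nu|=j}|u_\nu|\lesssim \mathrm{TV}(u), \tag{13}$$

$$\|u-P_ju\|_{L^1}\lesssim2^{-j}\mathrm{TV}(u),\quad \mathrm{TV}(P_ju)\lesssim2^j\|u\|_{L^1},\quad \|P_ju\|_{L^\infty}\lesssim\|u\|_{L^\infty}. \tag{14}$$

Suppose that random variables $X_\nu$ satisfy $\mathbb P(|X_\nu|>ta_\nu)\le2e^{-t^2/2}$ for all $t>0$. A union bound gives, with high probability,

$$|X_\nu|\lesssim a_\nu\sqrt{|\nu|+L}\quad\text{for all }\nu. \tag{15}$$

The same holds simultaneously for $\sigma^{-C}$ such families.

Finally, let $[h]_j^2=\sum_\nu4^{-\beta\max\{j,|\nu|\}}h_\nu^2$. Then

$$\|P_ih\|\le2^{i\beta}[h]_j\quad(i\ge j),\qquad \|h-P_jh\|_{H^{-\beta}}\lesssim[h]_j. \tag{16}$$

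**Lemma 3.1.** *If (11) holds, $j\ge j_0$, and $\sigma2^{j\beta}\le c$, then*

$$[h]_j\lesssim(1+2^{-j\beta}\mu^{-1/2})\,q(h)^{1/2}+\sigma\|h-P_jh\|. \tag{17}$$

*The last term is at most $C\sigma\,\mathrm{TV}(h)$.*

*Proof.* Let $e$ attain the minimum in (9). By (13) and (11),

$$[h]_j\le[e]_j+[h-e]_j\lesssim(2^{-j\beta}+\sigma)\|e\|+\|A(h-e)\|+\sigma\|h\|.$$

Insert $\|h\|\le2^{j\beta}[h]_j+\|h-P_jh\|$ and absorb the first of these two terms on the left. The last assertion follows from $\|h-P_jh\|\le\|h-\int h\|$. ∎

## 4. Error analysis for a fixed penalty.

We first show that a condition on the product $\lambda\alpha$ alone controls the noise that reaches the denoising step. For a sufficiently small constant $c_1$, assume

$$1\le\alpha<\infty,\qquad \sigma^2\lambda\alpha\le\begin{cases}c_1L^{-3}&\text{for arbitrary }A,\\ c_1L^{-1}&\text{if }A\text{ has order }\beta.\end{cases} \tag{18}$$

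**Lemma 4.1.** *Under (18), with high probability,*

$$|\langle\zeta,h\rangle|\le\frac{\mathrm{TV}(h)+Q(h)^{1/2}}{4\alpha}\quad\text{for all }h\in BV. \tag{19}$$

*Proof.* Put $\tau=\sigma/\sqrt\mu$, so that $\tau^2\alpha^2=\sigma^2\lambda\alpha$. Write $h=a+h_0$ with $a=\int h$.

The variance of $\langle\zeta,1\rangle$ is $\sigma^2\|WA1\|^2\le\tau^2Q(1)$. Also, $|a|Q(1)^{1/2}\le Q(h)^{1/2}+\|h_0\|$. Hence, with high probability,

$$|\langle\zeta,a\rangle|\lesssim\tau\sqrt L\,\big(Q(h)^{1/2}+\mathrm{TV}(h)\big).$$

It remains to bound $|\langle\zeta,h_0\rangle|$ by $C\tau L^{3/2}\mathrm{TV}(h)$ in general, and by $C\tau L^{1/2}\mathrm{TV}(h)$ for operators of order $\beta$.

For arbitrary $A$ we use the orthonormal Haar basis. By a theorem of Cohen, DeVore, Petrushev, and Xu [10], the $n$th largest Haar coefficient of $h_0$ is at most $C\,\mathrm{TV}(h)/n$ in modulus. The operator $\sigma A^*W$ has norm at most $\tau$ and rank at most $m$. The Haar coefficients of $\zeta$ therefore have variances $\tau^2t_\nu$, where $t_\nu\le1$ and $\sum t_\nu\le m$. For $0<t\le1$ and $x^2\ge2$ we have $e^{-x^2/(2t)}\le te^{-x^2/2}$. A union bound thus shows that all these coefficients are $O(\tau\sqrt L)$ with high probability.

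Let $n=\lceil\sigma^{-b-3}\rceil$. Markov's inequality gives $\|\xi\|^2\le n$, and hence $\|\zeta\|\le\tau\sqrt n$, with high probability. The $n$ largest coefficients of $h_0$ contribute $O(\tau L^{3/2}\mathrm{TV}(h))$ to $\langle\zeta,h_0\rangle$. The others have Euclidean norm $O(\mathrm{TV}(h)/\sqrt n)$ and contribute $O(\tau\mathrm{TV}(h))$.

Now let $A$ have order $\beta$. Condition (18) implies $\mu\ge\sigma^2$. For $|\nu|=j$, (11) and (13) give

$$\|WA\psi_\nu\|^2\le\langle(A^*A+\mu I)^{-1}\psi_\nu,\psi_\nu\rangle=\sup_{u\ne0}\frac{u_\nu^2}{\|Au\|^2+\mu\|u\|^2}\lesssim4^{j\beta}.$$

By (10), we also have $\|WA\psi_\nu\|\lesssim2^{-j\beta}/\mu$. The second estimate in (13) holds for $h_0$ at level $j_0-1$ as well, because $h_0$ has mean zero. Therefore (15) yields

$$|\langle\zeta,h_0\rangle|\lesssim\sigma\,\mathrm{TV}(h)\sum_j\sqrt{j+L}\,\min\{2^{j\beta},2^{-j\beta}/\mu\}\lesssim\tau\sqrt L\,\mathrm{TV}(h).$$

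In the last step, the minimum decays geometrically on both sides of the value of $j$ at which $4^{-j\beta}=\mu$, and that value is at most $CL$. ∎

For a comparison image $w\in\mathcal C$, set

$$\Delta(w)=\|\bar u-w\|^2+\frac{2\,\mathrm{TV}(w)}{\alpha}+\frac1{\alpha^2}.$$

Also let $D(h)=\|h\|^2-Q(h)$, which is nonnegative.

**Theorem 4.2.** *Assume (18), and let $\bar u\in L^2(\Omega)$. With high probability the following statements hold for all $w\in\mathcal C$. The differences $h^k=v^k-w$ satisfy*

$$D(h^{k+1})+\tfrac12\big(Q(h^{k+1})+\alpha^{-1}\mathrm{TV}(h^{k+1})\big)\le D(h^k)+\Delta(w), \tag{20}$$

*and every solution $v$ of (3) satisfies*

$$Q(v-w)+\alpha^{-1}\mathrm{TV}(v-w)\le2\Delta(w). \tag{21}$$

*Proof.* Write $h=h^k$, $h^+=h^{k+1}$, and $e=\bar u-w$. The optimality condition for (6) gives

$$2\alpha\langle v^{k+1}-u^k,h^+\rangle\le\mathrm{TV}(w)-\mathrm{TV}(v^{k+1})\le2\,\mathrm{TV}(w)-\mathrm{TV}(h^+).$$

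By (8), $v^{k+1}-u^k=h^+-(I-B)h-Be-\zeta$. Since $B$ and $I-B$ are positive semidefinite,

$$2\langle(I-B)h+Be,h^+\rangle\le D(h)+D(h^+)+Q(e)+Q(h^+)\le D(h)+\|e\|^2+\|h^+\|^2.$$

Combining these relations, we obtain

$$\|h^+\|^2+\frac{\mathrm{TV}(h^+)}\alpha\le D(h)+\|e\|^2+\frac{2\,\mathrm{TV}(w)}\alpha+2\langle\zeta,h^+\rangle.$$

By (19), the last term is at most $\mathrm{TV}(h^+)/(2\alpha)+Q(h^+)/2+1/(8\alpha^2)$. This proves (20). Starting the iteration at a solution gives (21). ∎

For an operator of order $\beta$ we now choose

$$\delta=s^{1/(1+\beta)},\qquad \alpha=\delta^{-1},\qquad\lambda=c_1\delta^{-1-2\beta}. \tag{22}$$

**Theorem 4.3.** *Let $A$ have order $\beta$ and let $0\le\bar u\le1$. Run the constrained algorithm with the parameters (22). There is $\kappa<1$, depending only on $b$ and $\beta$, such that with high probability, for all $k\ge1$,*

$$\|v^k-\bar u\|^2\lesssim\kappa^k+\delta^2+\inf_{w\in\mathcal C}\big\{\|\bar u-w\|^2+\delta\,\mathrm{TV}(w)\big\}. \tag{23}$$

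*In particular, for $k\ge CL$ and all $M\ge1$,*

$$\sup_{\bar u\in\mathcal U_M}\mathbb E\|v^k-\bar u\|^2\le CM\delta.$$

*Proof.* The parameters satisfy (18), and $\mu\asymp\delta^{2\beta}$. Choose $J$ with $2^{-J}\asymp\delta$. Then $\sigma2^{J\beta}\lesssim\delta$, so (16) and (17) give

$$\|P_Jh\|\lesssim Q(h)^{1/2}+\delta\|h-P_Jh\|.$$

If $|h|\le1$, then (14) gives $\|h-P_Jh\|^2\lesssim\delta\,\mathrm{TV}(h)$. For such $h$ we therefore have

$$\|h\|^2\le C_1\big(Q(h)+\delta\,\mathrm{TV}(h)\big).$$

This applies to each $h^k$, and (20) becomes

$$D(h^{k+1})+\frac{\|h^{k+1}\|^2}{2C_1}\le D(h^k)+\Delta(w).$$

Put $\kappa=2C_1/(2C_1+1)$. Since $D(h)\le\|h\|^2$, we get $D(h^{k+1})\le\kappa\,(D(h^k)+\Delta(w))$. Hence $D(h^k)\le\kappa^k+2C_1\Delta(w)$. A second use of the last display gives $\|h^{k+1}\|^2\lesssim\kappa^k+\Delta(w)$, and (23) follows from the triangle inequality.

For the expectation, take $w=\bar u$. The exceptional event contributes at most $\sigma^2\le\delta$. ∎

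The next theorem shows that this accuracy cannot be improved. Its proof is the usual packing argument with sparse wavelet perturbations; compare [11].

**Theorem 4.4.** *Assume (10), and let $1\le M\le\delta^{-1/2}$. Every estimator $\hat u=\hat u(f)$ satisfies*

$$\sup_{\bar u\in\mathcal U_M}\mathbb E\|\hat u-\bar u\|^2\ge cM\delta.$$

*Proof.* Let $2^{-J}\le\delta<2^{1-J}$, $n=\lceil M/\delta\rceil$, and $\ell=\lfloor4^J/n\rfloor\gtrsim\delta^{-1/2}$. Label $n\ell$ distinct wavelets of level $J$ as $\psi_{i,a}$, where $i\le n$ and $a\le\ell$. For a word $x\in\{1,\dots,\ell\}^n$, set

$$u_x=\tfrac12+\varepsilon\delta\sum_{i=1}^n\psi_{i,x_i}.$$

These images belong to $\mathcal U_M$ when $\varepsilon$ is a small constant.

A Hamming ball of radius $n/2$ contains at most $2^n\ell^{n/2}$ words. A greedy selection therefore gives at least $(\sqrt\ell/2)^n\ge e^{cnL}$ words at mutual distance at least $n/2$. The squared distances between the corresponding images lie in $[\varepsilon^2\delta^2n,\,2\varepsilon^2\delta^2n]$. By (10) and (13), the Kullback–Leibler divergences between their data distributions satisfy

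$$\frac{\|A(u_x-u_{x'})\|^2}{2\sigma^2}\lesssim\frac{\varepsilon^2n\delta^{2+2\beta}}{\sigma^2}=\varepsilon^2nL.$$

For small $\varepsilon$, Fano's inequality [23, Chap. 2] shows that every rule for identifying a uniformly chosen word errs with probability at least $1/2$. Apply this to the rule that selects the image nearest to $\hat u$. The worst-case risk is at least $\varepsilon^2\delta^2n/8$. ∎

*Remark.* The data term is not strongly convex, since $A$ has finite rank, so the contraction factor of [6, Thm. 4.1] equals one. Theorem 4.3 instead gives linear convergence toward $\bar u$ until the statistical error is reached, with a factor that is independent of $\sigma$ and $m$.

## 5. Error analysis for larger penalties.

In this section $\mathcal C=BV$, as in [6], and $A$ has order $\beta$. We allow $\alpha=\infty$. Since $v$ is not constrained to the intensity range, we use the Huber loss

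$$\mathcal H(h)=\int_\Omega\eta(h),\qquad \eta(t)=\begin{cases}t^2,&|t|\le1,\\2|t|-1,&|t|>1.\end{cases}$$

Let $0\le\bar u\le1$, and let $v_{[0,1]}$ denote $v$ clipped to $[0,1]$. Then

$$\|v_{[0,1]}-\bar u\|^2\le\mathcal H(v-\bar u)\le\|v-\bar u\|^2.$$

Thus the upper bounds below apply to the squared error of the clipped image, and the lower bounds apply to the squared error of $v$.

The function $\eta$ is convex, and $\eta(at)\le a^2\eta(t)$ for $a\ge1$. Hence

$$\mathcal H(h)\le2\|P_jh\|^2+2\mathcal H(h-P_jh). \tag{24}$$

Let $\Phi(t)=\operatorname{sign}(t)\eta(t)$. This function is increasing and has Lipschitz constant 2.

**Lemma 5.1.** *Let $h\in BV$.*

(a) *Suppose that a linear functional $\ell$ satisfies $\ell\le\mathrm{TV}$ on $BV$ and $\ell(h)\ge\mathrm{TV}(h)-a$. If $\Psi$ is nondecreasing with Lipschitz constant $\Lambda$, then $\ell(\Psi(h))\ge\mathrm{TV}(\Psi(h))-\Lambda a$.*

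(b) *For $j\ge j_0$,*

$$\mathcal H(h-P_jh)\lesssim2^{-j}\,\mathrm{TV}(\Phi(h)). \tag{25}$$

*Proof.* Both $\Psi(t)$ and $\Lambda t-\Psi(t)$ are nondecreasing. The coarea formula therefore gives

$$\mathrm{TV}(\Psi(h))+\mathrm{TV}(\Lambda h-\Psi(h))=\Lambda\,\mathrm{TV}(h).$$

Part (a) follows by writing $\ell(\Psi(h))=\Lambda\ell(h)-\ell(\Lambda h-\Psi(h))$.

The kernel of $P_j$ is $O(4^j)$, vanishes for $|x-y|>C2^{-j}$, and reproduces constants. So $|h-P_jh|(x)$ is at most a constant times the average of $|h(x)-h(y)|$ over the points $y\in\Omega$ within distance $C2^{-j}$ of $x$.

Next, $\eta(t-t')\le2|\Phi(t)-\Phi(t')|$. For equal signs this follows from the superadditivity of $\eta$ on $[0,\infty)$. For opposite signs it follows from $\eta(t-t')\le2\eta(t)+2\eta(t')$. Part (b) now follows from Jensen's inequality and the translation estimate

$$\int_{\Omega\cap(\Omega-y)}|w(x+y)-w(x)|\,dx\le|y|\,\mathrm{TV}(w), \tag{26}$$

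applied to $w=\Phi(h)$. ∎

Put $\gamma=1/(2\lambda)$, so that $\mu=2\alpha\gamma$. Let $G=(I+AA^*/\mu)^{-1}$, with $G=I$ when $\alpha=\infty$. Then $q(h)=\langle GAh,Ah\rangle$. Eliminating $u$ from (3) shows that a solution $v$ minimizes

$$\gamma\mathrm{TV}(v)+\tfrac12\langle G(Av-f),Av-f\rangle.$$

Its residual $r=G(f-Av)$ therefore satisfies

$$|\langle r,Aw\rangle|\le\gamma\mathrm{TV}(w)\quad(w\in BV),\qquad\langle r,Av\rangle=\gamma\mathrm{TV}(v). \tag{27}$$

We compare $v$ with a solution $z$ for the pure noise data $\sigma\xi$ and the same parameters. Denote the residual of $z$ by $\rho=\rho_\gamma$.

**Lemma 5.2.** *Fix $\alpha\in(0,\infty]$.*

(a) *For $x\in\mathbb R^m$ and $t>0$, $\ \mathbb P(|\langle\rho,x\rangle|>t\sigma\|x\|)\le2e^{-t^2/2}$.*

(b) *If $g=v-\bar u-z$, then $\|r-\rho\|^2\le q(g)\le2\gamma\mathrm{TV}(\bar u)$.*

(c) *$\|\rho_\gamma\|\le\sigma\|\xi\|$ and $\|\rho_\gamma-\rho_{\gamma'}\|\le|\gamma/\gamma'-1|\,\sigma\|\xi\|$.*

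*Proof.* For two data vectors $f,f'$, (27) gives $\langle r-r',A(v-v')\rangle\ge0$. Hence

$$\|r-r'\|^2\le\langle G^{-1}(r-r'),r-r'\rangle\le\langle f-f',r-r'\rangle.$$

The residual is thus a well-defined 1-Lipschitz function of the data. It is also odd, so $\mathbb E\rho=0$ and $\|\rho\|\le\sigma\|\xi\|$. Part (a) is now the Gaussian concentration inequality [3, Thm. 5.6].

Since $r-\rho=-GAg$ and $G^2\le G$, we have $\|r-\rho\|^2\le q(g)$. By (27),

$$q(g)=\langle r-\rho,A\bar u\rangle-\langle r-\rho,A(v-z)\rangle\le2\gamma\mathrm{TV}(\bar u).$$

This proves (b).

For (c), the vector $p=\rho_\gamma/\gamma$ satisfies $\gamma p+AA^*p/(2\alpha)+Az=\sigma\xi$. Subtract the corresponding equation for $\gamma'$ and take the inner product with $p-p'$. By (27), $\langle p-p',A(z-z')\rangle\ge0$. It follows that

$$\langle\rho_\gamma-\rho_{\gamma'},\ \rho_\gamma-(\gamma/\gamma')\rho_{\gamma'}\rangle\le0.$$

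The Cauchy–Schwarz inequality completes the proof. ∎

Let $y$ be $\sigma G\xi$, or any member of a fixed family of at most $\sigma^{-C}$ residuals $\rho_{\gamma'}$. By Lemma 5.2(a), (10), (13), and (15), with high probability

$$|\langle y,A(w-P_jw)\rangle|\le C_0s2^{-j\beta}\,\mathrm{TV}(w)\qquad(w\in BV,\ j_0\le j\le CL). \tag{28}$$

Suppose that $C_0s2^{-j\beta}\le\gamma/4$. Applying (27) and (14) to $P_jw$, and (28) and (10) to $w-P_jw$, gives

$$\langle r,Aw\rangle\le C\gamma2^j\|w\|_{L^1}+\frac\gamma4\mathrm{TV}(w)+b\,\|r-y\|\,\|w-P_jw\|_{H^{-\beta}}. \tag{29}$$

Both theorems of this section use (29) with $w$ a monotone function of the reconstruction or of its error.

**Theorem 5.3.** *Let $A$ have order $\beta$ and let $1/\delta\le\alpha\le\infty$. There is $\lambda$, depending only on $\sigma,\alpha,b,\beta$, such that for each $\bar u\in\mathcal U_1$, with high probability, every unconstrained solution satisfies*

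$$\mathcal H(v-\bar u)\le CR(\alpha).$$

*Proof.* Write $h=v-\bar u$ and $d=R(\alpha)\ge\delta$. Choose $J$ with $2^{-J}\le d<2^{1-J}$. Lemma 3.1 applies at every level up to $J$.

*Case 1: $d=(s^2\alpha)^{1/(1+2\beta)}$.* Take $\lambda=c_1/(s^2\alpha)$. Then (18) holds, $\gamma\asymp d^{1+2\beta}\ge\sigma^2$, and $\mu=2\alpha\gamma\gtrsim d^{2\beta}$. With $w=\bar u$, (21) gives $q(h)\le12\gamma$ and $\mathrm{TV}(h)\le6$. By (16) and (17), $\|P_Jh\|^2\lesssim d^{-2\beta}\gamma\lesssim d$. By (14), $\mathcal H(h-P_Jh)\le2\|h-P_Jh\|_{L^1}\lesssim d$. The claim follows from (24).

*Case 2: $d=s^\theta$.* Take $\gamma=d^{1+2\beta}$, which is at most $s^2\alpha$. Let $N=2^k$ be the smallest power of two with $C_0sN^{-\beta}\le\gamma/4$. The definition of $\theta$ gives

$$s^2N^{2+2\beta}\asymp d,\qquad \frac{s^2N^2}{\gamma}\asymp N\sqrt d,\qquad N\asymp d^{-(1+4\beta)/(2+4\beta)}. \tag{30}$$

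In particular, $d^{-1/2}\le N\le d^{-1}$ and $k\le J$. Also, $\mu\ge2\gamma^2/s^2\gtrsim N^{-2\beta}$. So the factor multiplying $q^{1/2}$ in (17) is bounded for $k\le j\le J$.

*Step 1: energy estimates.* By (27),

$$\langle r,Ah\rangle\ge\gamma(\mathrm{TV}(h)-2). \tag{31}$$

Since $r=\sigma G\xi-GAh$, this says that

$$q(h)+\gamma\mathrm{TV}(h)\le2\gamma+\sigma\langle G\xi,Ah\rangle.$$

With high probability, the projection of $\xi$ onto $GAV_k$ has norm at most $2N$. By (10), (16), and (17),

$$\|GAP_kh\|\le q(h)^{1/2}+\|A(h-P_kh)\|\lesssim q(h)^{1/2}+\sigma\mathrm{TV}(h).$$

Using (28) for $h-P_kh$, we obtain

$$q(h)+\tfrac34\gamma\mathrm{TV}(h)\le2\gamma+C\sigma N\big(q(h)^{1/2}+\sigma\mathrm{TV}(h)\big).$$

The last TV term can be absorbed because $\sigma^2N/\gamma\lesssim\sqrt d$. Therefore $q(h)\lesssim s^2N^2$ and $\mathrm{TV}(h)\lesssim N\sqrt d$. The same bounds hold for $z$, which corresponds to $\bar u=0$.

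For $g=h-z$ we have $q(g)\le2\gamma$ by Lemma 5.2(b). Moreover, $\sigma^2\mathrm{TV}(g)^2\lesssim\gamma Nd^{3/2}\le\gamma$. Lemma 3.1 now gives

$$[z]_k\lesssim sN,\qquad[g]_J\lesssim\sqrt\gamma. \tag{32}$$

*Step 2: the pure noise solution.* For $T>0$ let $w=T^2\Phi(z/T)$, so that $\|w\|_{L^1}\le\|z\|^2$. By Lemma 5.1(a), $\langle\rho,Aw\rangle=\gamma\mathrm{TV}(w)$. Inequality (29) for the pure noise problem, with $y=\rho$ and $j=k$, then gives $\mathrm{TV}(w)\lesssim N\|z\|^2$.

Apply (25) to $z/T$, multiply by $T^2$, and let $T\to\infty$. The result is

$$\|z-P_iz\|^2\le C2^{k-i}\|z\|^2.$$

Taking $i-k$ to be a sufficiently large constant, we conclude from (16), (32), and (30) that

$$\|z\|^2\le2\|P_iz\|^2\lesssim N^{2\beta}[z]_k^2\lesssim d. \tag{33}$$

*Step 3: the full error.* Let $E=\mathcal H(h)$ and $w=\Phi(h)$. Then $\|w\|_{L^1}=E<\infty$ and $\|w-2h\|^2\le4E$. Decompose $w=2g+2z+(w-2h)$. By (13), (16), (32), and (33),

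$$\|w-P_Jw\|_{H^{-\beta}}\lesssim\sqrt\gamma+d^\beta(\sqrt d+\sqrt E)\lesssim\sqrt\gamma\,\big(1+\sqrt{E/d}\big).$$

Lemma 5.1(a) and (31) give $\langle r,Aw\rangle\ge\gamma(\mathrm{TV}(w)-4)$. Use (29) with $y=\rho$, $j=J$, and $\|r-\rho\|\le\sqrt{2\gamma}$. It follows that $\mathrm{TV}(w)\lesssim1+E/d$.

For $i\ge J$, (24), (25), (32), and (33) now yield

$$E\le C2^{J-i}(d+E)+C\,4^{(i-J)\beta}d.$$

Take $i-J$ to be a constant for which $C2^{J-i}\le1/2$. Then $E\lesssim d$. ∎

For the lower bound we use an image made of nested bright stripes:

$$u^\circ=\sum_{j\ge2}\frac{\mathbf 1_{\Gamma_j}}{2j^2},\qquad \Gamma_j=\{x\in\Omega:\ |x_2-\tfrac12|<2^{-j-1}\}.$$

It belongs to $\mathcal U_1$ and does not depend on $A$, $\sigma$, or $\alpha$.

**Theorem 5.4.** *Assume (10)–(12), let $\bar u=u^\circ$, and fix $\alpha\in[1/\delta,\infty]$. With high probability, simultaneously for all $\lambda>0$, every unconstrained solution satisfies*

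$$\mathcal H(v-\bar u)\ge cL^{-7-1/\beta}R(\alpha).$$

*Proof.* Put $h=v-\bar u$ and

$$d=\min\{(\sigma^2\alpha)^{1/(1+2\beta)},\sigma^\theta\},\qquad\gamma_0=c_0d^{1+2\beta},$$

where $c_0<1$ is a small constant fixed below. Note that $d\ge R(\alpha)/L\ge\delta/L$. We show that $v$ fits too much noise when $\gamma\le\gamma_0$ and loses a stripe when $\gamma>\gamma_0$. The events used in each case do not depend on $\gamma$.

*Case 1: $\gamma\le\gamma_0$.* Let $N=2^k$ be the smallest power of two with $N^\beta\ge c_0^{-1/2}\sigma d^{-1-2\beta}$. Then

$$\gamma N^\beta\le2^\beta\sqrt{c_0}\,\sigma,\qquad\frac1\alpha\le\sqrt{c_0}\,\sigma N^\beta,\qquad\sigma^2N^{2+2\beta}\ge\sigma^\theta. \tag{34}$$

Since $\delta/L\le d\le\sigma^\theta$ and $\theta(1+2\beta)>1$, we also have $k\asymp L$, and $\sigma N^\beta\to0$ as $\sigma\to0$.

All but $O(N)$ of the $3N^2$ wavelets of level $k$ are interior, meaning that their zero extensions are ordinary Daubechies wavelets. For $\psi$ in the span of the interior ones, $\|\psi\|_{H^{1-\beta}}\lesssim N^{1-\beta}\|\psi\|$. By (11) and (13), also $\|\psi\|\lesssim N^\beta\|A\psi\|$.

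Let $Z$ be the subspace of this span on which $A\psi\perp AV_k$. Then $N^2\le\dim AZ\le3N^2$. Let $\Pi$ be the orthogonal projection onto $AZ$. The two bounds above and (12) imply

$$\|\Pi Aw\|\lesssim N\|w\|_{H^{-1-\beta}}. \tag{35}$$

Write $\Pi\xi=A\psi$ with $\psi\in Z$, and set $\varphi=A^*\Pi\xi$. With high probability $N/2\le\|\Pi\xi\|\le2N$, and then $\mathrm{TV}(\psi)\lesssim N^{2+\beta}$ by (14).

By construction, $P_k\varphi=0$. By (35), the component of $\varphi$ at level $j\ge k$ has norm $O(N^22^{-j(1+\beta)})$. Each coefficient $\varphi_\nu=\langle\xi,\Pi A\psi_\nu\rangle$ at that level is Gaussian with standard deviation $O(N2^{-j(1+\beta)})$. Summing over $j$ and using (14) and (15), we get, with high probability,

$$\|\varphi\|\lesssim N^{1-\beta},\qquad\mathrm{TV}(\varphi)\lesssim N^{2-\beta},\qquad\|\varphi\|_{L^\infty}\lesssim\sqrt L\,N^{1-\beta}.$$

Take the inner product of $r+AA^*r/\mu=\sigma\xi-Ah$ with $\Pi\xi$. By (27) and (34),

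$$\sigma\|\Pi\xi\|^2-\langle h,\varphi\rangle=\langle r,A\psi\rangle+\frac{\langle r,A\varphi\rangle}\mu\le\gamma\mathrm{TV}(\psi)+\frac{\mathrm{TV}(\varphi)}{2\alpha}\le C\sqrt{c_0}\,\sigma N^2.$$

The constant $C$ is independent of $c_0$. Fix $c_0$ so that $C\sqrt{c_0}\le1/8$. Then $\langle h,\varphi\rangle\ge\sigma N^2/8$.

For $|x|\le1$ we have $\eta(t)\ge2tx-x^2$. Use this pointwise with $x=\varepsilon N^{\beta-1}\varphi$, where $\varepsilon=c\min\{\sigma N^{1+\beta},L^{-1/2}\}$ and $c$ is small. By (34),

$$\mathcal H(h)\ge\tfrac14\varepsilon\sigma N^{1+\beta}-C\varepsilon^2\gtrsim\varepsilon^2\gtrsim\sigma^\theta\ge d.$$

*Case 2: $\gamma>\gamma_0$.* With high probability, $\sigma^2\|\xi\|^2\le\sigma^{-b-1}$. Cover $[\gamma_0,\sigma^{-b-1}]$ by a geometric grid with ratio $1+\sigma^{(b+1)/2}\sqrt{\gamma_0}$. The grid has at most $\sigma^{-C}$ points, so with high probability (28) holds for all of their pure noise residuals.

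By Lemma 5.2(c), if $\gamma\le\sigma^{-b-1}$, then $\rho_\gamma$ is within $\sqrt\gamma$ of one of these residuals. For larger $\gamma$ it is within $\sqrt\gamma$ of zero. In either case, Lemma 5.2(b) provides a vector $y$ that satisfies (28) and $\|r-y\|\le3\sqrt\gamma$.

Let $i$ be the smallest integer with $2^{-i}\le dL^{-2-1/\beta}$. Since $s=\delta^{1+\beta}\le(Ld)^{1+\beta}$, we have $s2^{-i\beta}\le L^{-\beta}d^{1+2\beta}$. Thus (29) is valid at level $i$.

Let $j=i+i_0$, where $i_0$ is a constant fixed below. Put $\varepsilon=2^{-j}$ and $a=1/(2j^2)$. There is a number $t$ such that $u^\circ\le t$ outside $\Gamma_j$ and $u^\circ\ge t+a$ on $\Gamma_j$. Let $\Psi$ be zero below $t+a/3$, one above $t+2a/3$, and linear in between. The function $w=\Psi(v)$ agrees with $\mathbf 1_{\Gamma_j}$ wherever $|h|<a/3$.

Suppose that $\mathcal H(h)\le a^2\varepsilon/36$. Then $\|w-\mathbf 1_{\Gamma_j}\|_{L^1}\le\varepsilon/4$, and hence $\|w\|^2\le\|w\|_{L^1}\le2\varepsilon$. The stripe $\Gamma_j$ has area $\varepsilon$ and is disjoint from its translate by $(0,\varepsilon)$. Therefore (26) gives $\mathrm{TV}(w)\ge3/4$.

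On the other hand, $\langle r,Aw\rangle=\gamma\mathrm{TV}(w)$ by Lemma 5.1(a). So (29) implies

$$1\lesssim2^i\varepsilon+2^{-i\beta}\sqrt{\varepsilon/\gamma_0}\lesssim2^{-i_0}+L^{-1}.$$

This is impossible when $i_0$ is a large constant and $\sigma$ is small. Since $j\lesssim L$, we conclude that

$$\mathcal H(h)>\frac{a^2\varepsilon}{36}\gtrsim L^{-6-1/\beta}d\ge L^{-7-1/\beta}R(\alpha).\qquad∎$$

*Remark.* The case $\alpha=\infty$ applies to the limit of any algorithm that converges to a solution of (2), including continuation in $\alpha$ and multiplier methods. If instead $AA^*=I$, as for one uniform coil and a Cartesian mask, then $G$ is a scalar and a finite $\alpha$ only rescales $\lambda$. The advantage of a finite penalty comes from unequal singular values.

## 6. Application to MR imaging.

Write $\hat g(\omega)=\int_\Omega g(x)e^{-2\pi i\omega\cdot x}dx$. Fix $\chi\in C_c^\infty(\mathbb R^2)$ with $\chi=1$ on $\Omega$. Then $\hat g=\hat g*\hat\chi$, so

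$$|\hat g(\omega)|^2\lesssim\int|\hat g(\omega')|^2\,|\hat\chi(\omega-\omega')|\,d\omega'. \tag{36}$$

### 6.1. Radial parallel imaging.

Let $S_1,\dots,S_K\in C_c^\infty(\mathbb R^2;\mathbb C)$ be sensitivities with no common zero in $\overline\Omega$. With $e(\phi)=(\cos\phi,\sin\phi)$ and $\phi_a=\pi a/n$, the sampled frequencies are

$$\omega_{a,l}=\tfrac l2\,e(\phi_a),\qquad0\le a<n,\quad|l|\le2n.$$

Coil $j$ records $\widehat{S_j\bar u}(\omega_{a,l})$. The real and imaginary parts carry independent Gaussian noise of a fixed variance $\sigma_0^2>0$. After division by $\sqrt n$, this is the model (1) with

$$Au=n^{-1/2}\big(\widehat{S_ju}(\omega_{a,l})\big)_{j,a,l},\qquad\sigma=\sigma_0n^{-1/2}.$$

The next result is a sampled, multicoil form of the Sobolev estimates for the Radon transform [17, Chap. II].

**Proposition 6.1.** *For large $n$, this operator satisfies $m\le\sigma^{-b}$ and (10)–(12) with $\beta=1/2$. The constant $b$ depends only on the coils and on $\sigma_0$.*

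*Proof.* The number of measurements is $O(n^2)$. A unit disc centered at $\omega$ contains $O(n/(1+|\omega|))$ samples. By (36) and the rapid decay of $\hat\chi$,

$$\frac1n\sum_{a,l}(1+|\omega_{a,l}|)^{2t+1}|\hat g(\omega_{a,l})|^2\lesssim\|g\|_{H^t}^2\qquad(|t|\le3/2).$$

Multiplication by $S_j$ is bounded on $H^t$. The choice $t=-1/2$ gives (10). The choices $t=1/2$ and $t=-3/2$, together with the Cauchy–Schwarz inequality, give (12).

For (11), let $g=S_ju$ and $F(\phi,t)=\hat g(te(\phi))$. As a function of $t$, this is the Fourier transform of a function supported in an interval of length at most $\sqrt2$. Parseval's identity gives

$$\int|F(\phi,t)|^2dt=\tfrac12\sum_{l\in\mathbb Z}|F(\phi,l/2)|^2.$$

Each unit disc contains $O(1)$ of the unmeasured points $\omega_{a,l}$, $|l|>2n$. By (36), the sum of $|\hat g|^2$ over these points is $O(\|g\|^2)$. Hence

$$\frac1n\sum_a\int|F(\phi_a,t)|^2dt\lesssim\|Au\|^2+\frac{\|g\|^2}n.$$

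The fundamental theorem of calculus, applied on each angular interval, gives

$$\int_0^\pi|F(\phi,t)|^2d\phi\lesssim\frac1n\sum_a|F(\phi_a,t)|^2+\frac1{n^2}\int_0^\pi|\partial_\phi F(\phi,t)|^2d\phi.$$

Integrate over $|t|\le n$. Since $|\partial_\phi F|\le|t|\,|\nabla\hat g|$ and $\|\nabla\hat g\|_{L^2}\lesssim\|g\|$, we obtain

$$\int_{|\omega|\le n}\frac{|\hat g(\omega)|^2}{|\omega|}\,d\omega\lesssim\|Au\|^2+\frac{\|g\|^2}n.$$

The integral over $|\omega|>n$ is at most $\|g\|^2/n$. Thus $\|S_ju\|_{H^{-1/2}}\lesssim\|Au\|+\sigma\|u\|$. Finally, $u=\sum_jT_jS_ju$, where $T_j=\overline{S_j}/\sum_i|S_i|^2$ is smooth near $\overline\Omega$. This proves (11). ∎

By Theorems 4.3 and 4.4, constrained AM attains the minimax mean squared error over $\mathcal U_1$, of order $(\log n/n)^{1/3}$, in $O(\log n)$ iterations. Here $\theta=8/13$, and Theorems 5.3 and 5.4 give Table 1.

**Table 1.** *Worst-case Huber error of the unconstrained problem over $\mathcal U_1$, for $n$ spokes and the best $\lambda$. Logarithmic factors are omitted.*

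| Penalty | Error |
|---|---|
| $\alpha=n^{1/3}$ | $n^{-1/3}$ (minimax) |
| $n^{1/3}\le\alpha\le n^{5/13}$ | $(\alpha/n)^{1/2}$ |
| $n^{5/13}\le\alpha\le\infty$ | $n^{-4/13}$ |

### 6.2. Random undersampling.

In the radial example, the recoverable frequencies lie in the densely sampled center of $k$-space. Theorem 4.2 also applies when a fixed fraction of them is missing.

Fix $\beta>0$ and $p\in(0,1)$, and put $\varepsilon=(\sigma^2L^3)^{1/(2+2\beta)}=L^{1/(1+\beta)}\delta$. Let the mask $\Lambda\subset\mathbb Z^2$ contain every $k$ with $|k|_\infty\le L^3\varepsilon^{-1/2}$. Let it contain each other $k$ with $|k|_\infty\le4/\varepsilon$ independently with probability $p$. Consider one coil with attenuated high frequencies:

$$Au=\big((1+|k|)^{-\beta}\hat u(k)\big)_{k\in\Lambda}.$$

In this subsection, constants may also depend on $p$.

**Theorem 6.2.** *Let $\alpha=1/\varepsilon$ and $\lambda=c_1\varepsilon^{-1-2\beta}$. For each $\bar u\in\mathcal U_1$, with high probability over the mask and the noise, every constrained solution satisfies*

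$$\|v-\bar u\|^2\le CL^{1/(1+\beta)}\delta.$$

*For every realization of the mask, the minimax mean squared error over $\mathcal U_1$ is at least $c\delta$.*

*Proof.* Inequality (36) implies (10), so the lower bound follows from Theorem 4.4.

The first line of (18) holds, and $\mu\asymp\varepsilon^{2\beta}$. By (21), the error $h=v-\bar u$ satisfies $Q(h)\le6\varepsilon$ and $\mathrm{TV}(h)\le6$. Since $(1+|k|)^{-2\beta}\gtrsim\mu$ on $\Lambda$, formula (9) and Bessel's inequality give

$$\sum_{k\in\Lambda}|\hat h(k)|^2\lesssim Q(h)\lesssim\varepsilon. \tag{37}$$

Because $|h|\le1$, the periodic extension of $h$ has variation $O(1)$ on the torus. Take a smooth dyadic decomposition $h=\sum_{j\ge0}h_j$, where $h_j$ has frequencies $2^{j-1}\le|k|_\infty\le2^{j+1}$ for $j\ge1$. Then

$$|\hat h_j|\le|\hat h|,\qquad\|h_j\|_{L^1}\lesssim2^{-j},\qquad\|h_j\|_{L^\infty}\lesssim1,\qquad\|h\|^2\lesssim\sum_j\|h_j\|^2.$$

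The levels with $2^j>2/\varepsilon$ contribute $O(\varepsilon)$ to the last sum. By (37), so do the fully sampled levels.

For the other levels we use a theorem of Rudelson and Vershynin [21]. Keep each row of a unitary $n\times n$ matrix with entries of modulus $n^{-1/2}$ independently with probability $p$. If $\log n\lesssim L$ and $r\le cpn/L^5$, then with probability $1-O(\sigma^3)$ the submatrix, multiplied by $p^{-1/2}$, preserves the norms of all $r$-sparse vectors up to a constant factor. Splitting a vector $x$ into blocks of $r$ entries in order of decreasing modulus then gives

$$\|x\|\lesssim\|\mathcal F_\Lambda x\|+r^{-1/2}\|x\|_{\ell^1},$$

where $\mathcal F_\Lambda$ denotes the submatrix.

Apply this to the discrete Fourier transform on an $N\times N$ grid, with $N=2^{j+3}$ and $x=N^{-1}(h_j(i/N))_i$. Here $\|x\|=\|h_j\|$, and the sampling inequality for trigonometric polynomials gives $\|x\|_{\ell^1}\lesssim N\|h_j\|_{L^1}\lesssim1$. On the support of $\hat h_j$ the mask contains an independent sample of rate $p$, and the other rows annihilate $x$. Therefore

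$$\|h_j\|^2\lesssim\sum_{k\in\Lambda}|\hat h_j(k)|^2+L^54^{-j}.$$

These $O(L)$ levels satisfy $2^{j+1}>L^3\varepsilon^{-1/2}$. Summing over them and using (37) gives $\|h\|^2\lesssim\varepsilon$. ∎

## 7. Conclusions.

The penalty in the splitting $v=u$ acts as a second regularization parameter. For operators of order $\beta$, including radial parallel MR imaging with smooth coils, a fixed penalty and an intensity constraint give the minimax error over bounded TV classes after logarithmically many iterations. For the unconstrained problem under (12), the Huber error for larger penalties follows (4) up to logarithms. In this setting, the possibility raised in [6] does occur: increasing $\alpha$ moves the reconstruction away from the ground truth.

The results are asymptotic in the noise level. They concern real images in two dimensions, the continuum TV seminorm, and exact solution of (5) and (6), and the parameters use $\sigma$, $b$, and $\beta$. Theorem 4.2 holds for arbitrary masks and coils, but optimality is proved only for the operators of sections 3.2 and 6.2.
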